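# Pathological Fisher spectra silence ReLU units under stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information matrix (FIM) of a wide random network has large outliers because the gradients at unrelated inputs share a common component. We prove that this component also makes ReLU units stop firing. We consider constant-step stochastic gradient descent with the cross-entropy loss, in a network of any depth whose last hidden layer has $n$ units and whose lower layers are much wider. For every learning rate $\eta$ from order one to $o(\sqrt n)$, the network leaves the kernel regime on the time scale $\tau\propto\eta^2t/n$, where each of these $n$ units follows a diffusion. Starting from the standard Gaussian initialization, a typical unit comes to fire with probability $\tau^{-1+o(1)}$. The bulk of the FIM decays at the same rate, and only the outliers due to the output biases survive. For clustered inputs and small learning rates, we show that the active fraction decays as $1/\tau$ while the loss stays near its optimum.

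## 1 Introduction

Trained deep neural networks (DNNs) with ReLU activations use few of their units. This sparsity appears even with random labels and an unlimited supply of random inputs [2]. In long online training it comes with a declining ability to learn [3]. The theory of the neural tangent kernel (NTK) [4] does not explain these observations, since it describes a regime in which activation patterns hardly change.

The Fisher information matrix (FIM) measures how strongly a network responds to its parameters. Karakida, Akaho and Amari [1] showed that at random initialization its spectrum is pathological: a few outliers lie far above the rest. They also observed that the top eigenvalue of the FIM of the logits stays constant during cross-entropy training, as NTK theory predicts. They left open the admissible learning rates for this loss and asked for further links between the spectrum and learning.

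Several mechanisms for sparsity have been proposed. Li et al. [2] computed the sign of a gradient at initialization. For a fixed smooth model near a manifold of minimizers, label noise and small steps decrease the trace of the Hessian [5, 6]. Multiplicative noise has been linked to sparse features through model diffusions [7, 8], and dying units have been pictured as absorbed random walks [9]. Large steps produce negative biases in a simplified two-layer model [10]. Large learning rates for the cross-entropy loss have been analyzed over a fixed number of steps [11] and under margin conditions [12]. To our knowledge, no earlier result follows stochastic gradient descent (SGD) from the standard initialization of a wide network and proves that the activity vanishes.

This paper gives such a result, with its rate.

- **Dynamics beyond the kernel regime.** We derive a diffusion limit for the units of the last hidden layer. The order parameters of [1] become moments of this diffusion (Theorem 3.1).
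- **Sparse activation and collapse of the spectrum.** The firing probability and the bulk of the FIM decay with exponent $-1$ in training time. The spectrum therefore becomes more pathological during training (Theorem 3.2).
- **Learnable data.** On mixtures of clusters, the units fall silent while the network predicts almost optimally (Theorem 4.1).

All layers are trained, with no regularizer or added noise.

## 2 Preliminaries

### 2.1 Model

We use the NTK parameterization of [1, Section 4], with $L\ge2$, $\sigma_w,\sigma_b>0$ and $\phi(u)=\max(u,0)$:
$$u^l=\frac{\sigma_w}{\sqrt{M_{l-1}}}\,\omega^lh^{l-1}+\sigma_b\beta^l,\qquad h^l=\phi(u^l),\qquad h^0=x,\qquad f=u^L.$$
The widths are $M_l=\alpha_lM$ for $l\le L-2$, $M_{L-1}=n$ and $M_L=C\ge2$. Following the order of limits in [4], we let $M\to\infty$ and then $n\to\infty$. A statement holds *asymptotically* if its probability tends to one in this limit. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

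**Random weights and biases.** All entries of $\omega^l$ and $\beta^l$ start as independent $\mathcal N(0,1)$ variables.

**Input samples.** A sample belongs to cluster $j\in\{1,\dots,K\}$ with probability $\rho_j>0$, and then $x\sim\mathcal N(\bar x_j,I)$. The matrix $(\bar x_j\cdot\bar x_{j'}/M_0)$ is fixed, has non-negative entries and constant diagonal, and is positive definite if $K\ge2$. The one-hot label $y$ has a fixed law $\pi_j$ with positive entries in cluster $j$. Subject to this, it may depend on $x$ in any way. The inputs of [1] are the case $K=1$, $\bar x_1=0$.

**Training.** At step $t$ we draw a fresh sample and take a gradient step of size $\eta$ on its cross-entropy loss. Let $g$ be the softmax function, $Q=\operatorname{diag}g-gg^\top$ its Jacobian, and $r_t=g(f(x_t))-y_t$ the residual.

The residual lies in $\mathcal H=\{z\in\mathbb R^C:\sum_kz_k=0\}$. We therefore project $f$, the columns $a_i$ of $\omega^L$, and $\beta=\beta^L$ onto $\mathcal H$, which does not affect training. The step scale and the slow time are
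$$\varepsilon=\eta\sigma_w/\sqrt n,\qquad \tau=\varepsilon^2t.$$

### 2.2 Order parameters for wide neural networks

For two inputs, set $q^1=\sigma_w^2\lim x\cdot x'/M_0+\sigma_b^2$ and
$$q^{l+1}=\sigma_w^2\,\mathrm E[\phi(u)\phi(u')]+\sigma_b^2,\qquad \dot q^l=\sigma_w^2\,\mathrm E[\phi'(u)\phi'(u')],$$
where $(u,u')$ is centered Gaussian with covariance kernel $q^l$. The NTK of one pre-activation $u_i^{L-1}$ is $\sum_{l=1}^{L-1}q^l\prod_{s=l}^{L-2}\dot q^s$.

For distinct inputs from clusters $j$ and $j'$, denote $q^{L-1}$ by $q_{jj'}$ and this NTK by $\kappa_{jj'}$. For $x=x'$, denote them by $q_{jj}+\sigma^2$ and $\kappa_*$. The matrices $q$ and $\kappa$ are positive definite, $\kappa_{jj'}\ge\sigma_b^2$, $\sigma>0$ and $\kappa_*>\kappa_{jj}$. For $K=1$, $\kappa$ is the constant $\alpha\kappa_2'$ that creates the outliers in [1], computed for the first $L-1$ layers.

Let $\langle\cdot\rangle$ denote the average over the $n$ units.

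**Lemma 2.1.** *For fixed $n$ and any fixed number of steps, training converges in law as $M\to\infty$ to the following recursion. Each unit carries an effective bias $c_i\in\mathbb R^K$, initially $\mathcal N(0,q)$ and independent of everything else. For a sample from cluster $j$, draw fresh independent $\zeta_i\sim\mathcal N(0,1)$ and set*
$$u_i=c_{i,j}+\sigma\zeta_i,\qquad f=\sigma_w\sqrt n\,\langle a\phi(u)\rangle+\sigma_b\beta,\qquad r=g(f)-y,$$
$$a_i\leftarrow a_i-\varepsilon r\phi(u_i),\qquad c_i\leftarrow c_i-\varepsilon(r\cdot a_i)\phi'(u_i)\,\kappa e_j,\qquad \beta\leftarrow\beta-\eta\sigma_br.\tag{1}$$

The proof uses standard NTK arguments and is given in Appendix A. We write $\nu^n_\tau$ for the empirical law of the pairs $(a_i,c_i)$ at step $\lfloor\tau/\varepsilon^2\rfloor$. The firing probability, mean and variance of a unit are
$$p(c)=\mathrm P(c+\sigma\zeta>0),\qquad m(c)=\mathrm E\,\phi(c+\sigma\zeta),\qquad v(c)=\operatorname{Var}\phi(c+\sigma\zeta).$$
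We have $m'=p$, and the pair $(\phi,\phi')$ has covariance
$$\Sigma(c)=\begin{pmatrix}v&m(1-p)\\ m(1-p)&p(1-p)\end{pmatrix}.$$

### 2.3 Overview of metric tensors

Let $K=1$, and let $F=N^{-1}\nabla_\theta f\,\nabla_\theta f^\top$ be the FIM of the logits on a fixed number $N$ of fresh inputs. The FIM for the cross-entropy loss satisfies $F_{cross}\preceq F$. By Appendix A and the law of large numbers, the NTK of these inputs has off-diagonal blocks $\Theta_{out}$ and diagonal blocks $\Theta_{out}+\Theta_{bulk}$, up to vanishing errors, where
$$\Theta_{out}=\sigma_b^2I+\sigma_w^2\langle m^2I+\kappa p^2aa^\top\rangle,\qquad \Theta_{bulk}=\sigma_w^2\langle vI+(\kappa_*p-\kappa p^2)aa^\top\rangle .$$
The $C-1$ outliers of $F$ are thus the eigenvalues of $\Theta_{out}+\Theta_{bulk}/N$. The rest of its non-zero spectrum consists of $N-1$ copies of the spectrum of $\Theta_{bulk}/N$.

## 3 Eigenvalue statistics during training

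In this section $K=1$ and $\eta_0\le\eta=o(\sqrt n)$, where $\eta_0>0$ is any constant.

### 3.1 Diffusion of the units

**Theorem 3.1.** *For every $T$, the paths $(\nu^n_\tau)_{\tau\le T}$ are tight in every Wasserstein distance, with continuous limits. Almost every limit path is the family of laws of the solution of*
$$da=-\big[\kappa p^2(\tfrac12R+\Omega)+v\Gamma\big]a\,d\tau+d\xi,\qquad dc=-b\,d\tau+\kappa\,a\cdot d\xi',\tag{2}$$
$$b=\kappa\Big[\tfrac12(\operatorname{tr}R)\,mp+\tfrac\kappa2\,(a^\top Ra)\,pp'+(a^\top\Gamma a)\,m(1-p)\Big]\ge0,$$
*started from $\mathcal N(0,I)\otimes\mathcal N(0,q)$. Here $(\xi,\xi')$ is a continuous martingale with covariance rate $\Sigma(c)\otimes R$. The coefficients $R,\Gamma,\Omega$ are square-integrable matrix functions of $\tau$, which may depend on the limit path. They satisfy*
$$(\min_k\pi_{1,k})\,I\preceq R\preceq2I,\qquad 0\preceq\Gamma\preceq I/\eta_0,\qquad \Omega^\top=-\Omega .$$

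The derivation is given in Appendix B. The matrices $R$ and $\eta\Gamma$ are local time averages of $rr^\top$ and $Q$. The terms with $\Gamma$ are the ordinary gradient of the loss. The remaining drift comes from fast fluctuations along the outlier directions. Apart from the rotation $\Omega$, it descends $\operatorname{tr}(R\Theta_{out})$. Only the stated bounds on the coefficients are needed below.

### 3.2 Sparse activation and collapse of the bulk

**Theorem 3.2.** *Let $T$ be sufficiently large, and let $\operatorname{avg}$ denote the average over the first $T/\varepsilon^2$ steps. Asymptotically,*
$$\operatorname{avg}\,(\text{fraction of active units})\lesssim\frac{\log T}{T},$$
$$\operatorname{avg}\operatorname{tr}\Theta_{bulk}\asymp\frac{\log T}{T},\qquad \operatorname{avg}\operatorname{tr}(\Theta_{out}-\sigma_b^2I)\lesssim\frac{\sqrt{\log T}}{T}.$$
*For each $\gamma>0$, the firing probability of unit $i$ at step $t$ lies in $[T^{-1-\gamma},T^{-1+\gamma}]$, except for a proportion of pairs $(t,i)$ that tends to zero as $T\to\infty$. The constants depend on the learning rate only through $\eta_0$.*

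The theorem is proved in Appendix C. A unit is updated only when it fires. Its effective bias therefore performs a random walk that slows down as it descends, and it spends most of its time near $-\sigma\sqrt{2\log\tau}$.

The ratio of the outliers to the bulk is of order $N$ at initialization [1]. At a typical time before $T$ it is at least of order $NT/\log T$. The linearized network is slower to fit new samples by the corresponding factor.

**Remark: Role of the outliers.** In (1), the effective bias moves only through $\kappa$. If gradients at distinct inputs were orthogonal, it would be frozen and the active fraction would stay at one half.

**Remark: Learning rates.** Nothing in these theorems changes at $\eta=2/\lambda_{max}$, the threshold for the squared loss. For all $\eta=o(\sqrt n)$, the FIM stays at its initial value for $t\ll n/\eta^2$, in agreement with the observation in [1]. It changes by order one when $t\asymp n/\eta^2$.

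## 4 Connection to learnable data

For $K=1$ the number of samples is far below the input dimension, so only the class frequencies can be learned. With several clusters the optimal predictor depends on the input, and the network needs its hidden units to represent it. Let $\Pi_j=\rho_j(\operatorname{diag}\pi_j-\pi_j\pi_j^\top)$, and let $c(\tau)$ solve
$$\frac{dc}{d\tau}=-\frac12\sum_{j=1}^K(\operatorname{tr}\Pi_j)\,m(c_j)\,\kappa e_j,\qquad c(0)\sim\mathcal N(0,q).\tag{3}$$

**Theorem 4.1.** *Let $K$ be arbitrary and let the read-out weights start from zero. Fix $T$, and then fix a sufficiently small $\eta$. The following hold asymptotically, with constants independent of $\eta$.*

1. *Uniformly in $\tau\le T$, $\nu^n_\tau$ is within $O(\eta^{1/5})$ of the law of $(0,c(\tau))$ in the 2-Wasserstein distance.*
2. *The average loss over the first $T/\varepsilon^2$ steps exceeds the conditional entropy of the label given the cluster by at most $O(\eta^{1/2})$.*

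*Under (3), the active fraction $\sum_j\rho_j\,\mathrm E\,p(c_j(\tau))$ is of order $1/\tau$ for $\tau\ge1$. For $K=1$ it is asymptotic to $2/(\kappa\tau\operatorname{tr}\Pi_1)$.*

The theorem is proved in Appendix D. Equation (3) is a gradient flow of $\operatorname{tr}F_{cross}$, as one would expect from [5, 6]. Its metric is $\kappa$, and the positivity of the entries of $\kappa$ drives each unit below threshold on all clusters together.

## 5 Discussion

The constant that creates the outliers of the FIM at initialization also sets the speed at which ReLU units fall silent. The results suggest that centering the inputs of a layer, including the constant input that carries its bias, should protect its units.

Our theorems concern the last hidden layer when the lower layers are much wider. We have not treated equal widths, where all layers move on the same time scale. We also take $n\to\infty$ before $T\to\infty$. For several clusters, we need a small learning rate and a zero initial read-out. Removing these restrictions remains open.

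# Appendices

## A Derivation of Lemma 2.1

Condition on the finitely many samples. Given layer $l-1$, the units of layer $l$ are i.i.d. Gaussian. The law of large numbers therefore yields $q^l$ and $\dot q^l$, and $u_i^{L-1}(x)$ converges in law to $c_{i,j}+\sigma\zeta_i(x)$.

The same decomposition holds in every layer. Hence the cluster matrices $q^{l+1}-\sigma_b^2\mathbf 1\mathbf 1^\top$ and $\dot q^l$ are Gram matrices of non-constant functions of separate coordinates of a non-degenerate Gaussian vector. By induction they are positive definite, and the Schur product theorem gives $\kappa\succeq q\succ0$.

Let $W^l=\sigma_w\omega^l/\sqrt{M_{l-1}}$ and $D^l=\operatorname{diag}\phi'(u^l)$, and let $w_i$ be the $i$-th row of $W^{L-1}$. For $l\le L-2$,
$$\partial u_i^{L-1}/\partial u^l=J^\top w_i,\qquad J=D^{L-2}W^{L-2}\cdots W^{l+1}D^l.$$
The matrix $J$ has bounded norm and is independent of $w_i$. These backpropagated signals thus have entries $O(\log M/\sqrt M)$, and their inner products are
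$$\mathbf 1_{i=i'}\,\sigma_w^2\operatorname{tr}\big(J(x)J(x')^\top\big)/M_{L-2}+o(1).$$
The two matrices $D^{L-2}$ depend on $W^{L-2}$ only through its action on two vectors. Resampling this rank-two part changes the trace by $O(1)$ and makes $W^{L-2}$ independent of the other factors. Averaging over it produces the factor $\dot q^{L-2}$. Repeating this shows that $\nabla u_i^{L-1}(x)\cdot\nabla u_{i'}^{L-1}(x')$ tends to zero for $i\ne i'$, and to $\kappa_{jj'}$ or $\kappa_*$ for $i=i'$.

A bounded displacement of the parameters changes each $W^l$ with $l\le L-1$ by $O(M^{-1/2})$ in norm, and each vector $u^l$ by $O(1)$. Only $O(M^{2/3})$ entries of $u^l$ start within $M^{-1/3}$ of zero, and only $O(M^{2/3})$ move by more than this. So $O(M^{2/3})$ signs change, and $\nabla u_i^{L-1}$ changes by $O(M^{-1/6}\log M)$.

By induction on the step, the displacement is bounded in probability, and each step shifts the pre-activations at all unused inputs as in (1), up to $o(1)$. The recursion is continuous in its Gaussian variables outside the null set where some $u_i=0$. This proves convergence in law. ∎

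## B Derivation of Theorem 3.1

Sections B.1–B.4 allow any $K$ and either initialization of the read-out. The averaging step uses the perturbed test function method [13].

### B.1 One step

Write $s=(a,c)$ and $w=1+|a|^2+c^\top\kappa^{-1}c$. Let $\alpha=(j,k)$ range over clusters and orthonormal coordinates of $\mathcal H$. Regard $r_t$ as a vector in $\mathcal H^K$, supported on the block of the current cluster $j_t$. Define the vector fields
$$X_{jk}=\phi(c_j+\sigma\zeta)\,\partial_{a_k}+a_k\phi'(c_j+\sigma\zeta)\,(\kappa e_j)\cdot\nabla_c,\qquad \bar X_\alpha=\mathrm E_\zeta X_\alpha.$$
Then (1) reads $\Delta s_i=-\varepsilon\sum_\alpha r_\alpha X_\alpha(s_i,\zeta_i)$, where $\Delta$ denotes a one-step increment.

Let $\mathrm E_t$ denote expectation given the past. Put $R=\mathrm E_t[rr^\top]$, which is block diagonal, and $\Gamma_j=\mathrm E_t[\mathbf 1_{j_t=j}Q(f)]/\eta$. Define
$$\mathcal DG=\frac12\sum_{\alpha,\alpha'}R_{\alpha\alpha'}\mathrm E_\zeta\nabla^2G[X_\alpha,X_{\alpha'}]-\sum_{j,k}(\Gamma_ja)_k\operatorname{Cov}_\zeta\big(\phi(c_j+\sigma\zeta),X_{jk}G\big).$$
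For smooth $G$ whose derivatives all grow at most polynomially,
$$\Delta\langle G\rangle=-\varepsilon\,r\cdot\langle\bar XG\rangle+\varepsilon^2D(G),\qquad D(G)=O(1),\qquad \mathrm E_tD(G)=\langle\mathcal DG\rangle+O(\varepsilon).\tag{B.1}$$
Here and below, $O(\cdot)$ holds in every conditional $L^\ell$ norm. The constants depend on one moment $\langle w^k\rangle$, with $k$ determined by $G$.

To prove (B.1), expand $G$ to second order. The term $\langle(X-\bar X)G\rangle$ averages independent centered variables, so it is $O(n^{-1/2})=O(\varepsilon)$ by the Marcinkiewicz–Zygmund inequality. The residual depends on $\zeta_i$ only through the summand $\sigma_wn^{-1/2}a_i(\phi(u_i)-m(c_{i,j}))$ of $f$. Expand $g$ in this summand inside $\mathrm E_t[r\cdot(X-\bar X)G(s_i)]$. The zeroth-order term vanishes by independence, and the first-order term gives the covariance in $\mathcal D$, because $\varepsilon\sigma_w/\sqrt n=\varepsilon^2/\eta$. The remainder, and the dependence of $r$ on $\zeta_i$ in the Hessian term, contribute $O(\varepsilon^3)$.

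For $G=w^k$ there are also bounds that involve no other moment:
$$|\langle\bar XG\rangle|\lesssim\langle G\rangle,\qquad |\mathrm E_tD(G)|\lesssim\langle G\rangle,\qquad \Delta\langle\bar XG\rangle=O(\varepsilon\langle G\rangle).\tag{B.2}$$
Indeed, $X_{jk}w=2a_k(\phi+c_j\phi')$. The function $m+cp$ is Lipschitz and $\operatorname{Var}(\phi+c\phi')$ is bounded. Therefore $|\nabla\bar XG|\lesssim w^{k-1/2}$ and $\|(X-\bar X)G\|_{L^2(\zeta)}\lesssim|a|w^{k-1}$. Now (B.2) follows from $|\Delta s|\lesssim\varepsilon\sqrt w(1+|\zeta|)$ and the Lipschitz property of $g$.

### B.2 The mean logits

Choose $f_j^*\in\mathcal H$ with $g(f_j^*)=\pi_j$, and set
$$\psi_{jk}=a_km(c_j),\qquad \delta_j=\sigma_w\sqrt n\,\langle\psi_j\rangle+\sigma_b\beta-f_j^*,\qquad Y=\frac{\delta}{\eta\sigma_w^2}.$$
By (B.1), $\Delta Y=-Sr+\varepsilon D(\psi)$, where
$$S=\big(\langle\bar X_\alpha\psi_{\alpha'}\rangle\big)_{\alpha,\alpha'}+S_b,\qquad S_b=(\sigma_b/\sigma_w)^2\,\mathbf 1\mathbf 1^\top\otimes I.$$
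The matrix $S$ is symmetric and dominates $\big(\langle m(c_j)m(c_{j'})\rangle\big)_{j,j'}\otimes I+S_b$.

Fix a large integer $k_0$ and a level $\Lambda$. Stop the process at the first step $t_*$ at which
$$\langle w^{k_0}\rangle>\Lambda,\qquad \lambda_{min}(S)<1/\Lambda,\qquad |Y|>\varepsilon^{-1/2},\qquad\text{or}\qquad t\ge T/\varepsilon^2.$$
Constants may now depend on $\Lambda$ and $T$. Let $Z=h(S)Y$, where $h(\lambda)=1/\max(\lambda,1/(2\Lambda))$. Before $t_*$ we have $Z=S^{-1}Y$. Since $h$ is Lipschitz and $\Delta S=O(\varepsilon)$,
$$\Delta Z=-r+\varepsilon W,\qquad W=O(1+|Y|).\tag{B.3}$$
The quantity $U=Y\cdot Z\asymp|Y|^2$ therefore satisfies
$$\Delta U=-2r\cdot Y+r^\top Sr+O\big(\varepsilon(1+|Y|^2)\big).\tag{B.4}$$

In cluster $j$, the logits have conditional mean $f_j^*+\delta_j$ and variance $\lesssim\langle|a|^2\rangle$. We have $g(f)\cdot f\ge\max_kf_k-\log C$, and $\max_kz_k-\pi_j\cdot z\gtrsim|z|$ on $\mathcal H$. Hence
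$$\mathrm E_tr\cdot\delta\ge c_1|\delta|-C_1,\tag{B.5}$$
with positive constants independent of $\eta$.

Before $t_*$, (B.4) and (B.5) give $\Delta U=O(1+|Y|)$ and then $\mathrm E_t\Delta(U^\ell)\le-c_\ell|Y|^{2\ell-1}+C_\ell$ for each integer $\ell\ge1$. The initial value $Y_0$ has bounded moments. Summing over $t$,
$$\varepsilon^2\,\mathrm E\sum_{t<t_*}|Y_t|^\ell\lesssim1\quad\text{for every }\ell.\tag{B.6}$$
Since $\Delta Y=O(1)$, it follows that $\max_{t\le t_*}|Y_t|\le\varepsilon^{-1/10}$ with probability tending to one. In particular, the third stopping rule is not triggered.

### B.3 Averaging

Let $J=\langle\bar XG\rangle$ and $Z_+=Z+\Delta Z$. Substituting (B.3) into (B.1) gives the exact identity
$$\Delta\big(\langle G\rangle-\varepsilon Z\cdot J\big)=\varepsilon^2D(G)-\varepsilon^2W\cdot J-\varepsilon Z_+\cdot\Delta J.\tag{B.7}$$

First take $G=w^k$, and let $P_t$ be the positive part of $\langle G\rangle-\varepsilon Z\cdot J$. It is comparable to $\langle G\rangle$ as long as $|Y|\le\varepsilon^{-1/2}$. By (B.2),
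$$\mathrm E_tP_{t+1}\le\big(1+C_k\varepsilon^2(1+|Y_t|)\big)P_t.$$
The negative part at step $t+1$ is absorbed here, because it requires $|Z_+|\gtrsim1/\varepsilon$, which has probability smaller than any power of $\varepsilon$. The supermartingale maximal inequality and (B.6) show that $\max_{t\le t_*}\langle w^k\rangle$ is tight for every $k$.

Now take a general $G$ and expand $\Delta J$ by (B.1). Define
$$A=-\mathrm E_t[rZ_+^\top],\qquad \mu=\mathrm E_tW,\qquad \mathcal L=\mathcal D-\sum_{\alpha,\alpha'}A_{\alpha\alpha'}\bar X_\alpha\bar X_{\alpha'}.$$
Sum (B.7) over $t$. The boundary terms and remainders vanish, and the martingale part has predictable variation of order $\varepsilon^2$ in probability. Uniformly in $\tau\le\tau_*=\varepsilon^2t_*$, we obtain
$$\langle G\rangle_\tau-\langle G\rangle_0=\int_0^\tau\langle(\mathcal L-\mu\cdot\bar X)G\rangle\,d\tau'+o_{\mathrm P}(1).\tag{B.8}$$

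By (B.6), the step functions $R,\Gamma,A,\mu$ have tight $L^2(0,T)$ norms. Thus (B.8) and the moment bounds make the stopped paths tight, with continuous limits. Pass to a subsequence and a Skorokhod representation. We may then assume that, almost surely, $\tau_*$ converges, the paths converge uniformly with all moments, and the coefficients converge weakly in $L^2$. Equation (B.8) holds in the limit without error.

Two further identities hold in the limit. First, (B.3) gives
$$\mathrm E_t\Delta(ZZ^\top)=A+A^\top-R+O\big(\varepsilon(1+|Y|^2)\big).$$
Since $\varepsilon^2|Z|^2\to0$, summation yields
$$A+A^\top=R.\tag{B.9}$$
The second-order part of $\mathcal L$ therefore involves only the centered fields $X-\bar X$. It is the noise with covariance $\Sigma(c_j)\otimes R_j$ in each cluster, where $R_j$ is the $j$-th block of $R$.

Second, $\varepsilon Y\to0$ and $\varepsilon\sum_tr_t\to\int\mu$, so the update of $\beta$ gives $\langle\psi\rangle_\tau=S_b\int_0^\tau\mu$. Comparing this with (B.8) for $G=\psi$,
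$$S\mu=\langle\mathcal L\psi\rangle.\tag{B.10}$$

### B.4 The coefficient $\mu$ vanishes

Fix a limit path and regard its coefficients as deterministic. We use two known results.

- **Superposition principle** [14, Theorem 2.5]. Consider a weakly continuous probability solution of a Fokker–Planck equation whose coefficients are integrable against it in space and time. It is the family of marginals of a solution of the associated martingale problem.
- **Square roots** [15, Theorem 5.2.3]. A positive semidefinite matrix function with bounded second derivatives has a Lipschitz square root.

By the second result, $\Sigma^{1/2}$ is bounded and Lipschitz. By the first, the limit path is the law of a diffusion $s$ with generator $\mathcal L-\mu\cdot\bar X$. Let $\hat s$ be the diffusion with generator $\mathcal L$, the same initial value and the same Brownian motion.

For both processes, $w$ has drift at most $\lambda(\tau)w$ with $\lambda$ integrable, and quadratic variation rate at most $C_2w$. If $\theta'=-(\lambda+C_2)\theta$ and $\theta(0)$ is small, then $e^{\theta w}$ is a supermartingale. So neither process explodes, and $w$ has a bounded exponential moment.

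The drift of $\mathcal L$ has local Lipschitz constant $\lesssim(1+|A|)w$, and its diffusion coefficient has local Lipschitz constant $\lesssim\sqrt w$. Hence $\hat s$ is unique in law. Both $\mathcal L$ and the initial law are invariant under $a\mapsto-a$, while $\psi$ is odd. Therefore $\mathrm E\,\mathcal L\psi(\hat s)=0$.

Put $\mathcal E=\mathrm E|s-\hat s|^2$. From (B.10) and the Cauchy–Schwarz inequality, $|\mu|\lesssim(1+|A|)\sqrt{\mathcal E}$. Itô's formula then gives
$$\mathcal E'\lesssim(1+|A|)\,\mathrm E\big[(w(s)+w(\hat s))|s-\hat s|^2\big]+|\mu|\sqrt{\mathcal E}\lesssim(1+|A|)\,\mathcal E\log(2+1/\mathcal E).$$
The last step truncates $w$ at a large multiple of $\log(2+1/\mathcal E)$. Since $\mathcal E(0)=0$, Osgood's lemma gives $\mathcal E\equiv0$. Thus, up to $\tau_*$, **every limit path is the law of the diffusion with generator $\mathcal L$**.

### B.5 Removing the stopping time for $K=1$

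Write $A^\top=R/2+\Omega$. Expanding $\mathcal L$ gives (2). The bounds on $R$ and $\Gamma$ follow from $|r|^2\le2$, the covariance of $y$, and $0\preceq Q\preceq I$.

We always have $S\succeq(\sigma_b/\sigma_w)^2I$. Since $\Omega$ only rotates $a$, we also have $\mathcal Lw^{k_0}\lesssim w^{k_0}$ with a constant independent of $\Lambda$. For large $\Lambda$, every limit path therefore stays strictly inside the first two stopping thresholds. Hence $\tau_*=T$. ∎

## C Derivation of Theorem 3.2

It suffices to prove the bounds for every solution of (2), with uniform constants. Write $[\![V]\!]=\mathrm E\int_0^TV\,d\tau$ and $z=\max(-c,0)$. Gaussian tail estimates give, for $c\le0$,
$$m\asymp\frac p{1+z},\qquad v\asymp\frac p{1+z^2},\qquad p'\asymp(1+z)p.$$
For $c\ge0$ we have $p\asymp v\asymp1$ and $m\asymp1+c$. In particular, $p^2\lesssim v$ everywhere. We apply Itô's formula repeatedly, using
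$$\mathcal LG(c)=\tfrac{\kappa^2}2(a^\top Ra)\,p(1-p)\,G''-bG',\qquad \mathcal L|a|^2\le v\operatorname{tr}R-\kappa p^2a^\top Ra.\tag{C.1}$$

**Depth.** By (C.1), $\mathrm E|a_\tau|^2\lesssim1+\tau$. For $0<\theta<1$, the function $H=\exp(\theta z^2/2\sigma^2)$ satisfies $\mathcal LH\lesssim1+|a|^2$. Hence
$$\mathrm E[H_\tau\mid s_0]\le H_0+C_\theta\int_0^T\big(1+\mathrm E[|a|^2\mid s_0]\big)\,d\tau'.\tag{C.2}$$
Taking logarithms and using Jensen's inequality gives $\mathrm Ez_\tau^2\lesssim\log T$ for $\tau\le T$.

**Functions of $c$.** Apply (C.1) to $G=-c$, to $G=\int_0^z\arctan x\,dx$ and to $G=z^2$. Each is convex and non-increasing, so both terms of $\mathcal LG$ are non-negative. We get, in this order,
$$[\![mp]\!]\lesssim\sqrt{\log T},\qquad [\![|a|^2v\mathbf 1_{c<0}]\!]\lesssim\sqrt{\log T},\qquad [\![|a|^2p\mathbf 1_{c<0}]\!]\lesssim\log T.\tag{C.3}$$
The first bound also gives $[\![\mathbf 1_{c\ge0}]\!]\lesssim\sqrt{\log T}$.

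**Outliers.** The function $\chi=1-e^{-|a|^2}$ is radial, so $\Omega$ does not act on it. Since $p^2\lesssim v$,
$$\mathcal L\chi\ge v\,\big(c_3-C_3\min(1,|a|^2)\big),\qquad c_3>0.$$
As $\chi$ is bounded, (C.3) gives $[\![v]\!]\lesssim\sqrt{\log T}$. The second inequality in (C.1) then yields
$$\sup_{\tau\le T}\mathrm E|a_\tau|^2+[\![|a|^2p^2]\!]\lesssim\sqrt{\log T}.\tag{C.4}$$
Taking $G=\max(c,0)^2$ gives $[\![c\,mp\,\mathbf 1_{c>0}]\!]\lesssim1+[\![|a|^2p^2]\!]$. With (C.3) this shows $[\![m^2]\!]\lesssim\sqrt{\log T}$, which proves the bound on $\Theta_{out}$.

**Activity.** We have
$$\mathcal L(z^2\chi)=z^2\mathcal L\chi+\chi\mathcal Lz^2-2\kappa z\,m(1-p)\,\nabla\chi^\top Ra\ \ge\ c_3z^2v-C_4|a|^2p\mathbf 1_{c<0}.$$
Therefore $[\![z^2v]\!]\lesssim\log T$. Since $p\lesssim(1+z^2)v$, we obtain $[\![p]\!]\lesssim\log T$. At each step the active fraction is $\langle p\rangle+O(n^{-1/2})$, so the first claim follows.

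**Bulk.** Since $\kappa_*>\kappa$, we have $\operatorname{tr}\Theta_{bulk}\asymp\mathrm E[v+|a|^2p]$. The upper bound follows from (C.3), (C.4) and the bound on $[\![v]\!]$.

For the lower bound, choose $\tau\le T$ with $\mathrm Ep(c_\tau)\lesssim(\log T)/T$. Markov's inequality gives $\mathrm Ez_\tau^2\gtrsim\log T$. On the other hand, $\mathcal Lz^2\lesssim v+|a|^2p$. Hence $[\![v+|a|^2p]\!]\gtrsim\log T$ for large $T$.

**Typical units.** Let $\tau$ be uniform on $[0,T]$. Then $\mathrm P(p>T^{-1+\gamma})\lesssim T^{-\gamma}\log T$. By (C.2) and (C.4), $H_\tau\le T\log T$ with probability tending to one. Choosing $\theta$ close to one gives $p\ge T^{-1-\gamma}$ on that event. ∎

## D Derivation of Theorem 4.1

Fix $\eta$ and a limit path from Section B.4, and work on $[0,\tau_*]$. Constants may depend on $\Lambda$ and $T$, but not on $\eta$. An overline denotes the weak limit in slow time of a quantity indexed by $t$. By (B.6), the limits used below exist along a subsequence. Let $\Pi=\operatorname{diag}(\Pi_j)$, which is positive definite on $\mathcal H^K$.

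**The read-out stays small.** Summing (B.4) over arbitrary time intervals gives $\overline{\mathrm E_tr\cdot\delta}\lesssim\eta$. By (B.5), $\overline{|\delta|}\lesssim1$. On $\mathcal H$ we have $Q(f)\succeq e^{-2|f|}I/C$, so Jensen's inequality gives $\Gamma_j\succeq(c_5/\eta)I$ with $c_5>0$.

The drift due to $A$ contributes $-\sum_j\kappa_{jj}p(c_j)^2a^\top R_ja\le0$ to $\mathcal L|a|^2$, by (B.9). Hence
$$\mathcal L|a|^{2\ell}\le\sum_jv(c_j)|a|^{2\ell-2}\big(C_\ell-c_5|a|^2/\eta\big)\lesssim\eta^{\ell-1}.$$
Since $a_0=0$, we get $\mathrm E|a|^{2\ell}\lesssim\eta^{\ell-1}$. As $\ell$ is arbitrary,
$$|a|^2=O(\eta^{1-\gamma})\quad\text{in every }L^\ell,\text{ for every }\gamma>0.\tag{D.1}$$
For small $\eta$, the recursion (1) thus satisfies $\langle|a|^2\rangle\le\eta^{0.9}$ up to $t_*$, with probability tending to one.

**The logits are nearly optimal.** It follows that
$$\mathrm E_tr=\Pi\delta+O(|\delta|^2+\eta^{0.9}),\qquad \mathrm E_tr\cdot\delta\ge c_6\min(|\delta|,|\delta|^2)-C_6\eta.$$
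Average $\Delta(U^2)=2U\Delta U+(\Delta U)^2$ using (B.4), and multiply by $\eta^3$. This gives
$$\overline{\min(|\delta|^3,|\delta|^4)}\lesssim\eta\,\overline{|\delta|^2}+\eta^3.$$
Values of $|\delta|$ above a large multiple of $\sqrt\eta$ can be absorbed on the left, so the left side is $O(\eta^2)$. Hence $\overline{|\delta|^3}\lesssim\eta^{3/2}$. The conditional excess loss is $\lesssim|\delta|^2+\langle|a|^2\rangle$. Claim 2 therefore follows from the martingale law of large numbers, once we know that $\tau_*=T$.

**The coefficients.** These bounds show that $R$ and $\eta\operatorname{diag}(\Gamma_j)$ both equal $\Pi+O(\eta^{0.4})$. Put $\Xi=\overline{\delta\delta^\top}/(\eta\sigma_w^2)$. By (B.3),
$$R-A=\overline{(\mathrm E_tr)Z^\top}=\Pi\,\Xi\,S^{-1}+O(\eta^{0.4}).$$
Then (B.9) gives $\Pi\Xi S^{-1}+S^{-1}\Xi\Pi=\Pi+O(\eta^{0.4})$. The left side is a positive definite linear map of $\Xi$ with bounded inverse, and it sends $S/2$ to $\Pi$. Therefore $A=\Pi/2+O(\eta^{0.4})$.

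In particular, $\mathcal Lw^k\lesssim w^k+(|a|^2/\eta)^k$. By (D.1), every moment of $w$ is $O(\eta^{-\gamma})$ for every $\gamma>0$.

**The effective biases.** Write $m_j=m(c_j)$, and similarly $p_j$ and $v_j$. Let $P=\sum_jv_j\Pi_j$, and let $B_j(c)$ solve
$$PB_j+B_jP=m_j(1-p_j)\Pi_j.$$
The functions $v$, $m(1-p)$ and their derivatives are bounded by polynomial multiples of $v$. So $B_j$ and its derivatives grow at most polynomially.

Up to errors bounded by a polynomial in $w$ times $\eta^{0.4}+\eta^{-0.6}|a|^2+\eta^{-1}|a|^4$, we have
$$\mathcal Lc=-\sum_j\kappa e_j\Big[\tfrac12(\operatorname{tr}\Pi_j)\,m_jp_j+m_j(1-p_j)\frac{a^\top\Pi_ja}\eta\Big],$$
$$\mathcal L(a^\top B_ja)=m_j(1-p_j)\Big[\tfrac12\operatorname{tr}\Pi_j-\frac{a^\top\Pi_ja}\eta\Big].$$
Thus the drift of $c-\sum_j(a^\top B_ja)\kappa e_j$ is the right side of (3). By (D.1), the drift error, the subtracted term and the martingale part are all $O(\eta^{1/5})$ in every $L^\ell$. The vector field in (3) is Lipschitz, so Gronwall's inequality gives claim 1 up to $\tau_*$, together with closeness of all moments.

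**Removing the stopping time.** The flow of (3) is a homeomorphism, so $c(\tau)$ has full support. The matrix $(\mathrm E\,m_jm_{j'})$ is therefore uniformly positive definite on $[0,T]$. Choose $\Lambda$ so that this flow stays strictly inside both stopping thresholds. For small $\eta$ every limit path does the same, and $\tau_*=T$.

**The rate.** Let $c_*=\max_jc_j$. All entries of $\kappa$ are positive, so under (3) every coordinate decreases at speed $\asymp m(c_*)$. Hence $c_*$ becomes non-positive within time $\lesssim|c(0)|$. After that,
$$\frac d{d\tau}\frac1{p(c_*)}\asymp\frac{p'm}{p^2}(c_*)\asymp1.$$
Since $\sum_j\rho_jp_j\asymp p(c_*)$, averaging over $c(0)$ shows that the active fraction is of order $1/\tau$. For $K=1$, the derivative equals $\frac12\kappa(\operatorname{tr}\Pi_1)\,p'm/p^2$, and $p'm/p^2\to1$ as $c\to-\infty$. Dominated convergence gives the stated constant. ∎
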